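\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb R}\def\PP{\mathbb P}
\def\A{\mathbf A}\def\BB{\mathbf B}\def\W{\mathbf W}\def\PPP{\mathbf P}
\def\M{\mathbf M}\def\NN{\mathbf N}\def\LL{\mathbf L}\def\I{\mathbf I}
\def\U{\mathbf U}\def\V{\mathbf V}\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\QQ{\mathbf Q}\def\RR{\mathbf R}
\def\uu{\mathbf u}\def\vv{\mathbf v}\def\w{\mathbf w}
\def\x{\mathbf x}\def\y{\mathbf y}\def\f{\mathbf f}\def\q{\mathbf q}
\def\one{\mathbf 1}\def\eps{\varepsilon}\def\OO{\mathcal O}
\def\diag{\operatorname{diag}}\def\rk{\operatorname{rank}}
\def\dist{\operatorname{dist}}

\begin{document}

\begin{frontmatter}
\title{Singular values of noisy blown up matrices\\
(a proof with one random pair of test vectors)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bolla, Friedl and Kr\'amli proved that if a fixed pattern of rank $r$ is
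blown up to an $m\times n$ matrix with blocks of comparable sizes, and
independent, centered, uniformly bounded noise is added, then almost surely
$r$ singular values are of order $\sqrt{mn}$ and the others are
$\OO(\sqrt{m+n})$, as $m,n\to\infty$. A short proof with explicit constants
is given. The noise is evaluated on one random pair of vectors, and a single
probability is estimated in two ways. Hoeffding's scalar inequality is the
only concentration result needed; no traces, nets or entropy are used.
Their theorems on classification, on correspondence matrices (for
non-negative patterns without zero rows or columns, and polynomially related
$m,n$) and on finding blocks in a bounded matrix also get short proofs.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Spectral methods of two-way classification rely on the fact that the block
structure of a large array remains visible in its singular value
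decomposition (SVD) after noise is added. Bolla, Friedl and
Kr\'amli~\cite{BFK} established this for rectangular arrays, following the
symmetric case in~\cite{Bo}. The aim of this note is a simpler proof of
their main result, Theorem~\ref{main} below. We begin with their model.

\begin{defn}
An $m\times n$ random matrix $\W$ is a {\em Wigner-noise} if its entries are
independent, have mean zero and satisfy $|w_{ij}|\le K$, where $K>0$ does
not depend on $m$ and $n$.
\end{defn}

\begin{defn}
Let $\PPP$ be a real $a\times b$ {\em pattern matrix}. Partition the $m$ row
indices into classes $A_1,\dots,A_a$ of positive sizes $m_1,\dots,m_a$, and
the $n$ column indices into classes $B_1,\dots,B_b$ of positive sizes
$n_1,\dots,n_b$. The {\em blown up matrix} $\BB$ takes the value $p_{ij}$
throughout the block $A_i\times B_j$.
\end{defn}

Until Section~\ref{struct} the pattern is fixed, $r=\rk\PPP\ge1$, and
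$\A=\BB+\W$.

\begin{defn}
The two growth conditions are the following.
\begin{description}
\item[GC1] $m_i\ge cm$ and $n_j\ge dn$ for all $i,j$, with constants
$c,d\in(0,1)$.
\item[GC2] $m\le C_0n^C$ and $n\le D_0m^D$ for large $m,n$, with constants
$C_0,D_0>0$ and $C,D\ge1$.
\end{description}
\end{defn}

Only Section~\ref{corr} uses {\it GC2}.

\begin{defn}
A property of the matrices $\A_{m\times n}$ holds {\em almost surely} if,
with probability $1$, there are $m_0,n_0$ such that it holds for all the
sizes under consideration with $m\ge m_0$ and $n\ge n_0$.
\end{defn}

By the Borel--Cantelli lemma it suffices that the probabilities of failure
have a finite sum over the pairs $(m,n)$. The joint distribution of matrices
of different sizes is then irrelevant.

The difficulty of the theorem lies in showing that the spectral norm $\|\W\|$
is $\OO(\sqrt{m+n})$ with such a summable probability of failure.
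In~\cite{BFK} this is deduced from two substantial results: a rectangular
version~\cite{AM} of the trace estimate of F\"uredi and Koml\'os~\cite{FK},
and the eigenvalue concentration theorem of Alon, Krivelevich and
Vu~\cite{AKV}, which rests on Talagrand's inequality.

The usual elementary alternative is the net argument,
see~\cite[Section~4.4]{V}. One chooses maximal separated subsets of two
spheres, bounds their sizes by a packing argument, proves that the norm is
approximated on them, and takes a union bound in Hoeffding's inequality.
There are also proofs without nets. Zhivotovskiy~\cite[Section~2.1]{Z}
bounds sample covariance matrices by inserting uniform distributions on small
balls inside a larger ball into the variational formula for relative entropy.
Aden-Ali~\cite{AA} applies that formula to tensors, with Gaussian
distributions. Dartois and McKenna~\cite{DM} bound the norm of a tensor by
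high moments of its value at independent random unit vectors, and then
estimate these moments.

Our argument is closest to~\cite{Z} and~\cite{DM}. The ball inside a ball
comes from the first, and the second also treats independent test vectors one
at a time. Estimating a norm with a random vector goes back at least to
Dixon~\cite{D}. The simplification is to compare tail probabilities directly,
so that neither entropy nor high moments appear. Of the net argument only two
ingredients remain: the scaling of volume and Hoeffding's inequality. The
resulting bound is, up to constants, the known one.

Hoeffding's inequality~\cite[Theorem~2]{H} states that independent centered
random variables with $|X_k|\le c_k$ satisfy
$\PP(\sum X_k\ge t)\le\exp(-t^2/(2\sum c_k^2))$ for $t>0$. Applied to the
variables $v_iw_{ij}u_j$, it gives
\begin{equation}\label{hoeff}
 \PP(\vv^T\W\uu\ge t)\le \exp\Bigl(-\frac{t^2}{2K^2}\Bigr)
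\end{equation}
for any fixed $\vv\in\R^m$ and $\uu\in\R^n$ of Euclidean norm at most $1$.

\begin{lem}\label{cap}
If $\xi$ is uniformly distributed in the unit ball of $\R^k$, then
$\PP(\xi^T\w\ge\|\w\|/2)\ge2^{-k-1}$ for every $\w\in\R^k$.
\end{lem}

\begin{pf}
We may assume $\|\w\|=1$. The ball of radius $1/2$ about $\w/2$ lies in the
unit ball and has $2^{-k}$ times its volume. The inequality $\xi^T\w\ge1/2$
holds on half of this small ball.
\qed
\end{pf}

\begin{lem}\label{norm}
For an $m\times n$ Wigner-noise and every $t>0$,
$$
 \PP(\|\W\|\ge4t)\le2^{m+n+2}\exp\Bigl(-\frac{t^2}{2K^2}\Bigr).
$$
\end{lem}

\begin{pf}
Let $\xi$ and $\eta$ be uniform in the unit balls of $\R^m$ and $\R^n$,
independent of each other and of $\W$. Fix the value of $\W$ and a unit
vector $\vv$ with $\|\W^T\vv\|=\|\W\|$. By Lemma~\ref{cap}, we have
$\|\W\eta\|\ge\vv^T\W\eta\ge\|\W\|/2$ with probability at least $2^{-n-1}$.
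Given such an $\eta$, the same lemma yields
$\xi^T\W\eta\ge\|\W\eta\|/2\ge\|\W\|/4$ with probability at least
$2^{-m-1}$. Averaging over $\W$ proves the first inequality in
$$
 2^{-m-n-2}\,\PP(\|\W\|\ge4t)\;\le\;\PP(\xi^T\W\eta\ge t)
 \;\le\;\exp\Bigl(-\frac{t^2}{2K^2}\Bigr).
$$
The second follows from (\ref{hoeff}) by fixing $\xi$ and $\eta$ instead.
\qed
\end{pf}

Section~\ref{noisy} completes the proof of the main theorem by linear
algebra. The later sections are not needed for it; they recover the other
theorems of~\cite{BFK}. Section~\ref{class} deals with the classification of
rows and columns. Section~\ref{corr} deals with correspondence matrices, where
the error $\max\{m^{-\tau},n^{-\tau}\}$, $\tau<1/2$, of~\cite{BFK} is
improved to $\OO(\sqrt{1/m+1/n})$. In Section~\ref{struct} the blocks are
reconstructed from the SVD.

\section{Singular values under noise}\label{noisy}

Let $s_k(\M)$ be the $k$th largest singular value of $\M$, with $s_k(\M)=0$
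for $k>\rk\M$. We use the classical formula
$$
 s_k(\M)=\min\{\|\M-\LL\|:\ \rk\LL<k\}.
$$
(The truncated SVD attains this value. Conversely, if $\rk\LL<k\le\rk\M$,
then $\LL$ annihilates a unit vector $\x$ in the span of the first $k$ right
singular vectors of $\M$, and $\|\M\x\|\ge s_k(\M)$.) The formula gives at
once Weyl's inequality and a bound for products:
\begin{equation}\label{weyl}
 |s_k(\M)-s_k(\NN)|\le\|\M-\NN\|,\qquad
 s_k(\QQ\M\RR)\le\|\QQ\|\,s_k(\M)\,\|\RR\|.
\end{equation}

\begin{prop}\label{blown}
Under {\it GC1}, for every $k\ge1$,
$$
 \sqrt{cd}\,\sqrt{mn}\;s_k(\PPP)\le s_k(\BB)\le\sqrt{mn}\;s_k(\PPP).
$$
Thus $\BB$ has exactly $r$ positive singular values, each
$\Theta(\sqrt{mn})$.
\end{prop}

\begin{pf}
As is customary for block models, write $\BB=\V\PPP\U^T$, where the columns
of $\V$ and $\U$ are the indicator vectors of the row and column classes.
The columns of $\V$ are orthogonal, with lengths between $\sqrt{cm}$ and
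$\sqrt m$. So $\|\V\|\le\sqrt m$, and the left inverse
$\V^+=\diag(1/m_i)\V^T$ has norm at most $1/\sqrt{cm}$. Likewise
$\|\U\|\le\sqrt n$ and $\|\U^+\|\le1/\sqrt{dn}$. Apply the product bound to
$\BB=\V\PPP\U^T$ and to $\PPP=\V^+\BB(\U^+)^T$.
\qed
\end{pf}

\begin{thm}\label{main}
Let $\A=\BB+\W$, where $\BB$ is blown up from a fixed pattern of rank $r$
under {\it GC1}, and $\W$ is a Wigner-noise. Put $z_i=s_i(\A)$ and
$s_i=s_i(\BB)$. Then, almost surely,
\begin{align*}
 |z_i-s_i|&\le6K\sqrt{m+n}\qquad(1\le i\le r),\\
 z_j&\le6K\sqrt{m+n}\qquad(r<j\le\min\{m,n\}),
\end{align*}
and $z_1,\dots,z_r=\Theta(\sqrt{mn})$.
\end{thm}

\begin{pf}
Take $t=\frac32K\sqrt{m+n}$ in Lemma~\ref{norm}. Since $\exp(9/8)>3$,
\begin{equation}\label{tail}
 \PP\bigl(\|\W\|\ge6K\sqrt{m+n}\bigr)\le4\,(2/3)^{m+n}.
\end{equation}
This is summable over all pairs $(m,n)$, so $\|\W\|\le6K\sqrt{m+n}$ almost
surely. By (\ref{weyl}), $|z_i-s_i|\le\|\W\|$ for every $i$. All the claims
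now follow from Proposition~\ref{blown}, because
$\sqrt{m+n}=o(\sqrt{mn})$ as $m,n\to\infty$.
\qed
\end{pf}

From now on we write
$$
 \eps=\|\W\|,\qquad\Delta=s_r(\BB),\qquad\theta=\sqrt{\frac{m+n}{mn}} .
$$

\begin{cor}\label{gap}
Under {\it GC1}, the gap $z_r-z_{r+1}$ is at least $\Delta-2\eps$, where
$\Delta=\Theta(\sqrt{mn})$ and, almost surely, $\eps/\Delta=\OO(\theta)$.
\end{cor}

\section{Classification by the leading singular vectors}\label{class}

Let $\y_i\in\R^m$ and $\x_i\in\R^n$ be orthonormal left and right singular
vectors of $\A$ belonging to $z_i$. Let $F$ and $G$ be the column spaces of
$\BB$ and $\BB^T$. They consist of {\em step vectors}, that is, vectors
constant on each row class, respectively column class. The next estimate is
an elementary case of the residual bounds of Wedin~\cite{W}.

\begin{prop}\label{dist}
If $\eps<\Delta$, then $\dist(\y_i,F)$ and $\dist(\x_i,G)$ are at most
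$\eps/(\Delta-\eps)$ for $i\le r$. This holds for any matrix $\BB$ of rank
$r$ and any perturbation $\W$.
\end{prop}

\begin{pf}
We have $z_i\ge\Delta-\eps$ and $\y_i=\BB\x_i/z_i+\W\x_i/z_i$. The first term
lies in $F$ and the second has norm at most $\eps/z_i$. For $\x_i$,
transpose.
\qed
\end{pf}

For a matrix $\Y$ with rows $\y^1,\dots,\y^m$ and positive weights
$\omega_j$, the {\em $a$-variance} is
$$
 S_a^2(\Y)=\min\sum_{\ell=1}^a\sum_{j\in A'_\ell}
 \omega_j\|\y^j-\q_\ell\|^2 ,
$$
the minimum being over all partitions $A'_1,\dots,A'_a$ and all centers
$\q_1,\dots,\q_a$. The best centers are the weighted means of the classes.
All weights are $1$ except in Section~\ref{corr}.

\begin{thm}\label{var}
Let $\Y=(\y_1,\dots,\y_r)$ and $\X=(\x_1,\dots,\x_r)$. Under {\it GC1}, both
$S_a^2(\Y)$ and $S_b^2(\X)$ are $\OO(\frac{m+n}{mn})$ almost surely.
\end{thm}

\begin{pf}
Project the columns of $\Y$ orthogonally onto $F$. The resulting matrix has
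equal rows within each class $A_\ell$. Taking these rows as centers gives
$S_a^2(\Y)\le\sum_{i\le r}\dist(\y_i,F)^2$, which is $\OO(\theta^2)$ by
Proposition~\ref{dist} and Corollary~\ref{gap}. The same argument applies
to~$\X$.
\qed
\end{pf}

\section{Correspondence matrices under noise}\label{corr}

In this section $\PPP$ is non-negative and has no zero row or column. Its
largest entry is denoted by $p$. Let $\rho_i,\gamma_j$ be the row and column
averages of $\BB$, and $\rho'_i,\gamma'_j$ those of $\A$. Under {\it GC1},
$$
 2\kappa\le\rho_i,\gamma_j\le p ,
$$
where $2\kappa$ is $\min\{c,d\}$ times the least positive entry of $\PPP$.
The correspondence transformation divides each entry by the square roots of
its row sum and its column sum:
$$
 (\BB_{corr})_{ij}=\frac{b_{ij}}{\sqrt{mn\,\rho_i\gamma_j}},\qquad
 (\A_{corr})_{ij}=\frac{a_{ij}}{\sqrt{mn\,\rho'_i\gamma'_j}} .
$$

\begin{prop}\label{bcorr}
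Under {\it GC1}, the matrix $\BB_{corr}$ has rank $r$, and its positive
singular values lie in $[\delta,1]$, where $\delta=\sqrt{cd}\,s_r(\PPP)/p$.
\end{prop}

\begin{pf}
We get $\BB$ from $\BB_{corr}$ by multiplying on the two sides by invertible
diagonal matrices of norms at most $\sqrt{pn}$ and $\sqrt{pm}$. So the ranks
agree, and $s_r(\BB_{corr})\ge s_r(\BB)/(p\sqrt{mn})\ge\delta$ by
(\ref{weyl}) and Proposition~\ref{blown}. For unit vectors $\vv$ and $\uu$,
$$
 \vv^T\BB_{corr}\uu\le\frac12\sum_{i,j}b_{ij}
 \Bigl(\frac{v_i^2}{n\rho_i}+\frac{u_j^2}{m\gamma_j}\Bigr)=1 ,
$$
which gives the upper bound.
\qed
\end{pf}

\begin{thm}\label{acorr}
Let $\PPP$ be non-negative, without zero rows or columns. Under {\it GC1} and
{\it GC2}, almost surely all row and column sums of $\A$ are positive and
\begin{equation}\label{corrbound}
 \|\A_{corr}-\BB_{corr}\|\le
 \Bigl(\frac1\kappa+\frac p{\kappa^2}\Bigr)\frac{\eps}{\sqrt{mn}}
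 =\OO(\theta).
\end{equation}
In particular, let $0<\tau<1/2$ and $h=\max\{m^{-\tau},n^{-\tau}\}$. Almost
surely the $r$ largest singular values of $\A_{corr}$ lie in
$[\delta-h,1+h]$ and the remaining ones in $[0,h]$.
\end{thm}

\begin{pf}
Put $\alpha=\kappa^2/(2K^2)$, and let $\one$ denote an all-ones vector. In
(\ref{hoeff}) take $\uu=\one/\sqrt n$ and let $-\vv$ be the $i$th coordinate
vector. This gives $\PP(\rho'_i\le\rho_i-\kappa)\le\exp(-\alpha n)$, and
columns are treated likewise. Hence some $\rho'_i$ or $\gamma'_j$ is below
$\kappa$ with probability at most $m\exp(-\alpha n)+n\exp(-\alpha m)$. Over
the pairs obeying the inequalities of {\it GC2}, the first terms sum to at
most $\sum_n(C_0n^C)^2\exp(-\alpha n)<\infty$, and similarly for the second.
So almost surely all the averages are at least $\kappa$.

The rest is deterministic. Since $\rho'-\rho=\W\one/n$ and
$\gamma'-\gamma=\W^T\one/m$,
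\begin{equation}\label{margins}
 \sqrt n\,\|\rho'-\rho\|\le\eps,\qquad\sqrt m\,\|\gamma'-\gamma\|\le\eps .
\end{equation}
The $(i,j)$ entry of $\sqrt{mn}\,(\A_{corr}-\BB_{corr})$ is
$$
 \frac{w_{ij}}{\sqrt{\rho'_i\gamma'_j}}
 +b_{ij}\Bigl(\frac1{\sqrt{\rho'_i\gamma'_j}}
 -\frac1{\sqrt{\rho_i\gamma_j}}\Bigr).
$$
The first terms form a matrix of norm at most $\eps/\kappa$, being $\W$
multiplied by two diagonal matrices. On $[\kappa,\infty)^2$ the partial
derivatives of $(xy)^{-1/2}$ have absolute value at most $1/(2\kappa^2)$. So
the second term is at most
$\frac p{2\kappa^2}(|\rho'_i-\rho_i|+|\gamma'_j-\gamma_j|)$ in absolute
value. By (\ref{margins}), the second terms form a matrix whose Frobenius
norm, and hence spectral norm, is at most $p\eps/\kappa^2$. Together with
(\ref{tail}) this proves (\ref{corrbound}). As $\theta=o(h)$, the last
assertion follows from (\ref{weyl}) and Proposition~\ref{bcorr}.
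\qed
\end{pf}

For the next theorem, $\y_i,\x_i$ ($i\le r$) denote the leading singular
vector pairs of $\A_{corr}$. Let $\Y_{corr}$ and $\X_{corr}$ have $(j,i)$
entries $y_i(j)/\sqrt{n\rho'_j}$ and $x_i(j)/\sqrt{m\gamma'_j}$. Their rows
are weighted by the marginals $n\rho'_j$ and $m\gamma'_j$ of $\A$,
respectively.

\begin{thm}\label{corrvar}
Under the assumptions of Theorem~\ref{acorr}, both $S_a^2(\Y_{corr})$ and
$S_b^2(\X_{corr})$ are $\OO(\frac{m+n}{mn})$ almost surely. In particular,
they are almost surely at most $r/(\delta/h-1)^2$.
\end{thm}

\begin{pf}
Let $\f_i$ be the orthogonal projection of $\y_i$ onto the column space of
$\BB_{corr}$. Propositions~\ref{dist} and~\ref{bcorr}, with
(\ref{corrbound}), give $\|\y_i-\f_i\|=\OO(\theta)$. As $\f_i$ is a step
vector of norm at most $1$, we have $|f_i(j)|\le1/\sqrt{cm}$. The numbers
$f_i(j)/\sqrt{n\rho_j}$ are constant on each row class, so they may serve as
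the $i$th coordinates of the centers. Therefore
$$
 S_a^2(\Y_{corr})\le\sum_{i=1}^r\sum_{j=1}^m
 \Bigl(y_i(j)-\sqrt{\rho'_j/\rho_j}\,f_i(j)\Bigr)^2
 \le\sum_{i=1}^r\Bigl(\|\y_i-\f_i\|
 +\frac{\|\rho'-\rho\|}{\kappa\sqrt{cm}}\Bigr)^2 ,
$$
by the triangle inequality and $|1-\sqrt s|\le|1-s|$. By (\ref{margins}) this
is $\OO(\theta^2)$, and so $o(h^2)$. The proof for $\X_{corr}$ is the same.
\qed
\end{pf}

\begin{rem}
The distribution of the noise entered only through (\ref{hoeff}). All the
results so far thus hold for any noise satisfying (\ref{hoeff}), for instance
for independent centered Gaussian entries of variance at most $K^2$.
\end{rem}

\section{Finding the blocks}\label{struct}

The converse statement is deterministic. In place of the construction
in~\cite{BFK} we average over blocks, as is usual in matrix regularity
lemmas, cf.~\cite{FrK}.

\begin{thm}\label{constr}
Let $\A$ be any real $m\times n$ matrix, let $z_i=s_i(\A)$, and let the
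columns of $\Y$ and $\X$ be its first $k$ left and right singular vectors.
For any $a\le m$ and $b\le n$ there is a blown up matrix $\BB$ with
$a\times b$ blocks such that
$$
 \|\A-\BB\|\le z_1\bigl(S_a(\Y)+S_b(\X)\bigr)+2z_{k+1}.
$$
In particular, $\|\A-\BB\|=\OO(\sqrt{m+n})$ along any sequence of matrices
with uniformly bounded entries for which $z_{k+1}=\OO(\sqrt{m+n})$ and both
$S_a^2(\Y)$ and $S_b^2(\X)$ are $\OO(\frac{m+n}{mn})$.
\end{thm}

\begin{pf}
Take partitions attaining the two variances. Let $\QQ$ and $\RR$ be the
orthogonal projections of $\R^m$ and $\R^n$ that average the coordinates over
their classes. Then $\BB=\QQ\A\RR$ is the matrix of block averages of $\A$,
and
$$
 \A-\BB=(\I-\QQ)\A+\QQ\A(\I-\RR).
$$
The Frobenius norm of $(\I-\QQ)\Y$ equals $S_a(\Y)$, and $\A$ differs from
$\Y\diag(z_1,\dots,z_k)\X^T$ by a matrix of norm $z_{k+1}$. Hence
$\|(\I-\QQ)\A\|\le z_1S_a(\Y)+z_{k+1}$, and in the same way
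$\|\A(\I-\RR)\|\le z_1S_b(\X)+z_{k+1}$. Adding these proves the inequality.
For the last assertion, bounded entries give $z_1=\OO(\sqrt{mn})$.
\qed
\end{pf}

The bound on the entries is also assumed at the start
of~\cite[Section~5]{BFK}, and the proof there uses it in the same way.

\begin{thebibliography}{99}

\bibitem{AM} D. Achlioptas, F. McSherry, Fast computation of low-rank matrix
approximations, J. ACM 54 (2007), Article 9.

\bibitem{AA} I. Aden-Ali, On the injective norm of sums of random tensors and
the moments of Gaussian chaoses, arXiv:2503.10580 (2025).

\bibitem{AKV} N. Alon, M. Krivelevich, V. H. Vu, On the concentration of
eigenvalues of random symmetric matrices, Israel J. Math. 131 (2002)
259--267.

\bibitem{Bo} M. Bolla, Recognizing linear structure in noisy matrices, Linear
Algebra Appl. 402 (2005) 228--244.

\bibitem{BFK} M. Bolla, K. Friedl, A. Kr\'amli, Singular value decomposition
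of large random matrices (for two-way classification of microarrays),
arXiv:0805.3476 (2008).

\bibitem{DM} S. Dartois, B. McKenna, A moment-based approach to the injective
norm of random tensors, arXiv:2603.01342 (2026).

\bibitem{D} J. D. Dixon, Estimating extremal eigenvalues and condition
numbers of matrices, SIAM J. Numer. Anal. 20 (1983) 812--814.

\bibitem{FrK} A. Frieze, R. Kannan, Quick approximation to matrices and
applications, Combinatorica 19 (1999) 175--220.

\bibitem{FK} Z. F\"uredi, J. Koml\'os, The eigenvalues of random symmetric
matrices, Combinatorica 1 (1981) 233--241.

\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random
variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.

\bibitem{V} R. Vershynin, High-Dimensional Probability, Cambridge University
Press, 2018.

\bibitem{W} P.-\AA. Wedin, Perturbation bounds in connection with singular
value decomposition, BIT 12 (1972) 99--111.

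\bibitem{Z} N. Zhivotovskiy, Dimension-free bounds for sums of independent
matrices and simple tensors via the variational principle, arXiv:2108.08198
(2021).

\end{thebibliography}

\end{document}
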